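# The Exact Price of Unrecorded Errors in Selecting Forecasts

Claude

*Autonomous unpublished manuscript*

Foster and Vohra showed that randomizing between two forecasters with bounded errors does as well in the long run as the better of the two. We find the best rate in their theorem, constant included, for any number $K$ of forecasters, when errors are seen in only some periods and nature may react to which past periods were seen. If each period is seen with probability $q$ and nature chooses when to stop, the optimal regret constant is $(1+\sqrt{1-q})/\sqrt q$ times its full-information value. If the horizon $n$ is known and the decision maker may pick $m$ periods to see, we obtain the exact asymptotics of the minimax expected regret as $m/\ln K\to\infty$. The answer changes form at $m=3n/4$.

---

A decision maker who receives conflicting forecasts must act on one of them before learning which was most accurate. The main theorem of Foster and Vohra (1993) says that, with two forecasters and bounded errors, a randomized choice has an average error at most $\epsilon_n$ above that of the better forecaster, where $\epsilon_n\to0$ in probability. Their proof gives order $n^{-1/2}$. Results of this type go back to Hannan (1957).

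When every error is recorded, the best constants have been studied closely. For a known horizon they were found by Cover (1967) for two forecasters, Abbasi-Yadkori, Bartlett and Gabillon (2017) for three, Bayraktar, Ekren and Zhang (2020) for four, and Calder and Drenska (2026) for five. Cesa-Bianchi et al. (1997) treated the limit of many forecasters. For two forecasters and an unknown horizon, the constant is due to Harvey et al. (2020).

Recording every error can be expensive, and Foster and Vohra showed that their conclusion survives if errors are only sampled. This problem is now called label efficient prediction (Helmbold and Panizza 1997). The work closest to ours is that of Cesa-Bianchi, Lugosi and Stoltz (2005) and Audibert and Bubeck (2010). It shows that with $m$ recorded periods out of $n$, the best excess total error has order $n\sqrt{(\ln K)/m}$, even if nature reacts to the past. The upper and lower bounds there differ by constant factors.

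We close this gap for a nature that sees which periods were recorded. To our knowledge, the constant was not previously known even for two forecasters. The main step is a strategy for nature under which the recorded errors look exactly like coin tosses, while the unrecorded errors magnify whatever lead the recorded ones show.

Section 1 sets out the model. Section 2 gives the sharp form of Foster and Vohra's theorem, and Section 3 lets the decision maker choose what to record. The proofs are in the Appendix.

## 1. A DEFINITION OF BEST

There are $K\ge2$ forecasters, whose errors have a known bound that we take to be 1. In period $t$ the decision maker selects a forecaster $I_t$ and decides whether to *audit* the period ($X_t=1$) or not ($X_t=0$). Simultaneously, nature chooses the vector of errors $\ell_t\in[0,1]^K$. The decision maker sees $\ell_t$ if $X_t=1$ and sees nothing otherwise.

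A *rule* specifies the distribution of $(I_t,X_t)$ given the decision maker's earlier choices and observations. Nature knows the rule, may randomize, and sees all earlier selections and audits. The *regret* is
$$R_n=\sum_{t=1}^n\ell_t(I_t)-\min_k\sum_{t=1}^n\ell_t(k).$$
In Foster and Vohra's terminology, a rule is *better* than the forecasters if $\max(R_n,0)/n\to0$ in probability. We call a rule *best* if its worst-case expected regret has the smallest possible leading term.

**Example 1.** Nature may fix all errors in advance. Our upper bounds therefore apply to every fixed sequence.

**Example 2.** Let $K=2$ and audit each period with probability $q$. Nature tosses a coin to decide which forecaster has error 1 and which has error 0. It keeps this assignment through the next audit and then tosses again. Every rule has expected error $1/2$ per period. The gap between the forecasters is a sum of geometric runs with random signs, and its long-run variance is $(2-q)/q$ per period. For small $q$, we will see that nature can nearly double this variance.

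Our results are expressed through two constants of the classical problem, in which every period is audited and the errors are fixed in advance.

The first is $c_K$, the limit of the minimax expected regret divided by $\sqrt n$ when $n$ is known (Drenska and Kohn 2020). The papers cited above give
$$c_2=\frac1{\sqrt{2\pi}},\qquad c_3=\sqrt{\frac8{9\pi}},\qquad c_4=\sqrt{\frac\pi8},\qquad c_5=\frac{45\pi^{3/2}}{256\sqrt2},$$
and $c_K\sim\sqrt{(\ln K)/2}$ as $K\to\infty$.

The second is $g_K$, the infimum of those $g$ for which a single rule has $ER_n\le g\sqrt n+O(1)$, uniformly over all $n$ and all sequences. It is finite (Cesa-Bianchi and Lugosi 2006, Theorem 2.3). Harvey et al. proved that $g_2=\gamma/2$, where $\gamma=1.3069\ldots$ is the positive root of
$$\gamma F(\gamma)=e^{\gamma^2/2},\qquad F(\zeta)=\int_0^\zeta e^{a^2/2}\,da.$$

Finally, for $0<q\le1$ put
$$\sigma(q)=\frac{1+\sqrt{1-q}}{\sqrt q}.$$

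## 2. THE AUDIT METHOD

Fix $q,r\in(0,1]$, and suppose that period $t$ is audited with probability $q_t=qt^{r-1}$, whatever the past. The case $q=r=1$ is that of Foster and Vohra's main theorem. The case $q=1$, $r<1$ is a horizon-free form of their sampling scheme. Define $\mu$, $h_t$ and $D$ as follows.

| | $\mu$ | $h_t$ | $D$ |
|---|---|---|---|
| $r=1$ | $1/(1+\sqrt{1-q})$ | $\sigma^2(q)$ | $\sigma(q)$ |
| $r<1$ | $1/2$ | $4/q_t$ | $2/\sqrt{q(2-r)}$ |

Let $v_t(k)=\frac12-\ell_t(k)$. The Audit Method (AM) keeps a score and a clock,
$$y_t=\sum_{i\le t}\frac{X_iv_i}{\mu q_i},\qquad u_t=\sum_{i\le t}h_i.$$
Independently of $X_t$, it draws $I_t$ from the probability vector
$$p_t=E_U\,\nabla W(u_t,\;y_{t-1}+t^{1-2r/3}U).$$
Here $U$ has a fixed smooth density supported in $[-1,1]^K$, and $W$ is the value of a Gaussian game defined in the Appendix. For two forecasters one may use the function of Harvey et al., for which the first coordinate of $\nabla W(u,x)$ is
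$$\frac12+\frac{F\big((x_1-x_2)/\sqrt u\big)}{2F(\gamma)},\quad\text{truncated to }[0,1].$$

AM does not use the horizon. We therefore let nature end the game at any bounded stopping time $\tau$, which may in particular be a fixed $n$.

**Theorem 1.** *Let $K\ge2$ and $q,r\in(0,1]$, and let period $t$ be audited with probability $qt^{r-1}$.*

*(a) There is a constant $C=C(K,q,r)$ such that, for every strategy of nature and every bounded stopping time $\tau$, AM satisfies*
$$ER_\tau\le g_KD\,E[\tau^{1-r/2}]+C\,E[\tau^{1-2r/3}].$$
*Moreover $E\max(R_n,0)\le Cn^{1-r/2}$, so AM is better than the $K$ forecasters.*

*(b) For every rule with these audit probabilities, every $\kappa<g_KD$ and every $C'$, some strategy of nature and some bounded stopping time give*
$$ER_\tau>\kappa\,E[\tau^{1-r/2}]+C'.$$

For two forecasters and a constant audit rate, the best constant is therefore
$$\frac\gamma2\cdot\frac{1+\sqrt{1-q}}{\sqrt q}.$$
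At $q=1$ we recover Foster and Vohra's theorem with the known leading constant $\gamma/2$. The dependence on $q$ is singular there: losing one record in a hundred at random raises the constant by more than ten percent.

The two terms of $\sigma(q)$ have different sources. The term $1/\sqrt q$ comes from regret against the estimated errors, and $\sqrt{(1-q)/q}$ comes from the error of the estimate. Adding them looks wasteful, since they need not favor the same forecaster. Part (b) holds because nature can align them almost perfectly without becoming predictable.

## 3. THE BUDGETED AUDIT METHOD

Now suppose that $n$ is known and that the decision maker may choose audits freely, using past observations, but may never make more than $m$ of them. Let $V_K(n,m)$ be the infimum over such rules of the supremum of $ER_n$ over strategies of nature. Define
$$\Gamma(q)=\begin{cases}\sigma^2(q),&0<q\le3/4,\\ 9-8q,&3/4\le q\le1.\end{cases}$$

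**Theorem 2.** *As $m/\ln K\to\infty$, uniformly over $K\ge2$ and $n\ge m$,*
$$V_K(n,m)=(1+o(1))\,c_K\sqrt{n\,\Gamma(m/n)}.$$

Thus $V_K(n,m)\sim c_K\sqrt{9n-8m}$ when $m\ge3n/4$. When $m=o(n)$, we get $V_K(n,m)\sim2c_Kn/\sqrt m$. This equals $n\sqrt{2/(\pi m)}$ for two forecasters and is asymptotic to $n\sqrt{2(\ln K)/m}$ for many.

The best rule plans for slightly fewer than $m$ audits. If $m\le3n/4$, it audits at a constant rate, so adapting the audits to the data gains nothing to first order. With a larger budget, it audits every period of an initial stretch and audits at rate $3/4$ afterward.

Both lower bounds require nature to see past audits. For $m\le3n/4$, the proof shows that the same rule has expected regret at most $(1+o(1))c_Kn/\sqrt m$ on sequences fixed in advance. The ability to react, which is worthless to nature when $m=n$, is thus asymptotically worth a factor of at least two when $m=o(n)$. We do not determine the best constant for fixed sequences.

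## APPENDIX

We begin with notation and four lemmas. Let $\mathcal V=[-\frac12,\frac12]^K$, let $\max x$ denote the largest coordinate of $x$, and let $x_n=\sum_{t\le n}v_t$. Then
$$R_n=\max x_n-\sum_{t\le n}v_t(I_t).$$
For an audit probability $q$, write $s=\sqrt{1-q}$ and $b=1/(1-s)$. We will use
$$qb=1+s,\qquad b-1=sb,\qquad \sigma^2(q)=qb^2=2b-1.\tag{1}$$

Let $Z$ be standard normal. For $g\ge0$, $T\in(0,\infty]$ and finite $u\in[0,T]$, define
$$w_0(u,x)=\max x-g\sqrt u,\qquad w_{j+1}(u,x)=\sup_{h,v}Ew_j(u+h,\,x+\sqrt h\,Zv).$$
The supremum is over $v\in\mathcal V$ and finite $h\in[0,T-u]$. Since $h=0$ is allowed, $w_j$ increases to a possibly infinite limit $W=W^{g,T}$. Induction and monotone convergence give:

i. $W(u,\cdot)$ is convex, and $W(u,x+y)\le W(u,x)+\max y$;

ii. $W(u,x)\ge\max x-g\sqrt u$;

iii. $W(u,x)\ge EW(u+h,x+\sqrt h\,Zv)$ for all admissible $h,v$.

Property i also holds for each $w_j$. For a finite function, it implies that the function is 1-Lipschitz in the supremum norm and that its gradients are probability vectors. By i, and iii with $v=0$, $W$ is finite everywhere if $W(0,0)$ is finite.

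We prove the theorems with the definitions
$$c_K=W^{0,1}(0,0),\qquad g_K=\inf\{g\ge0:W^{g,\infty}(0,0)\le0\},\tag{2}$$
and check along the way that these agree with Section 1. By induction and monotone convergence, $w_j$ increases to its value at the limiting parameter when $g$ decreases to a limit or $T\uparrow\infty$. Hence the infimum in (2) is attained if it is finite. Also, if $0\le g<g_K$, then $w_j(0,0)>0$ for some finite $j$ and $T$. Since $W^{0,1}(0,0)\le W^{g,\infty}(0,0)+g$, we have $0<c_K\le g_K$.

**Lemma 1.** *Let $W$ be finite and satisfy i and iii. Put $P_\rho(u,x)=EW(u,x+\rho U)$. Then $|P_\rho-P_{\rho'}|\le|\rho-\rho'|$. If $\rho>0$, $v\in\mathcal V$, $u+h\le T$, and $Y$ is a random variable with $|Y|\le B$ and $EY^2\le h\le B^2$, then*
$$EP_\rho(u+h,x+Yv)\le P_\rho(u,x)+(EY)\langle\nabla P_\rho(u+h,x),v\rangle+C_KhB/\rho^2.$$

**Proof.** The first claim follows from the Lipschitz property. Let $f(a)=P_\rho(u+h,x+av)$. Then $f''\ge0$. Placing one derivative on $W$ and two on the density of $U$ gives $|f'''|=O(\rho^{-2})$, with a constant depending only on $K$. By iii and Taylor's theorem,
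$$P_\rho(u,x)\ge Ef(\sqrt h\,Z)\ge f(0)+\tfrac h2f''(0)-O(h^{3/2}/\rho^2),$$
$$Ef(Y)\le f(0)+f'(0)EY+\tfrac h2f''(0)+O(hB/\rho^2).$$
Subtract, and use $\sqrt h\le B$. ∎

For the next lemma, fix $\mu\in(0,1)$ and deterministic audit probabilities $q_t$. There is an initial run of *full* periods, possibly empty or infinite, in which $q_t=1$ and we set $Y_t=Y_t'=1$. In the remaining periods set
$$Y_t=\frac{X_t}{\mu q_t},\qquad Y_t'=\frac{1-X_t/q_t}{1-\mu}.$$
In those periods,
$$\mu EY_t=1,\quad EY_t'=0,\quad EY_t^2=\frac1{\mu^2q_t},\quad E(Y_t')^2=\frac{1-q_t}{(1-\mu)^2q_t}.\tag{3}$$
If $q_t=q$ and $\mu=1/(1+s)$, both second moments equal $\sigma^2(q)$. Let $y_t=\sum_{i\le t}Y_iv_i$, which the decision maker can compute.

**Lemma 2.** *Let $h_t$ bound the second moments of $Y_t$ and $Y'_t$. Let $\Phi_t(x)\ge\max x-G_t$ for $t\ge0$. Suppose that for $t\ge1$, $\Phi_t$ is differentiable, its gradients are probability vectors, and*
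$$E\Phi_t(x+Yv)\le\Phi_{t-1}(x)+(EY)\langle\nabla\Phi_t(x),v\rangle+e_t\tag{4}$$
*for all $x$, $v\in\mathcal V$ and $Y\in\{Y_t,Y_t'\}$. Draw $I_t$ from $\nabla\Phi_t(y_{t-1})$, independently of $X_t$. Then, against every strategy of nature,*
$$R_n\le\Phi_0(0)+G_n+\sum_{t\le n}e_t+N_n,$$
*where $N$ is a martingale with $N_0=0$ and $EN_n^2\le\sum_{t\le n}h_t$. If there are no full periods and the errors are fixed in advance, then $ER_n\le\mu\big(\Phi_0(0)+G_n+\sum_{t\le n}e_t\big)$.*

**Proof.** We may suppose that nature draws its private randomness at the outset, so that $v_t$ is determined by the past. Let $z_t=\sum_{i\le t}Y_i'v_i$ and
$$S_t=\mu\Phi_t(y_t)+(1-\mu)\Phi_t(z_t)-\sum_{i\le t}v_i(I_i).$$
Since $\mu y_t+(1-\mu)z_t=x_t$, we have $S_n\ge R_n-G_n$.

Apply (4) at $y_{t-1}$ and at $z_{t-1}$. The weighted first-order terms add up to $\langle\nabla\Phi_t(y_{t-1}),v_t\rangle$. In a full period this is because $y_{t-1}=z_{t-1}$, and otherwise it follows from (3). This sum is the conditional mean of $v_t(I_t)$, so the conditional mean of $S_t-S_{t-1}$ is at most $e_t$.

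Let $N$ be the martingale part of $S$. Now $S_t$ differs from a quantity determined by the past by at most $\frac12(\mu|Y_t|+(1-\mu)|Y_t'|+1)$. Its conditional variance is therefore at most $(h_t+1)/2\le h_t$.

For the last claim, omit the term in $z_t$ from $S_t$. The conditional mean increment is then at most $\mu e_t$. Since $E(\mu y_n)=x_n$, Jensen's inequality gives $E\max(\mu y_n)\ge\max x_n$, and the claim follows. ∎

The lower bounds use a game of signs. In period $t$, nature picks $\eta_t=\pm1$. An observer makes choices from a finite set, among them $X_t$, and learns $X_t\eta_t$. Let $\mathcal F_t$ be the observer's history. Given $\mathcal F_{t-1}$, the observer's next choices are independent of $\eta_t$ and of nature's private past. Assume that $q_t=\Pr(X_t=1\mid\mathcal F_{t-1})>0$. Define $s_t$ and $b_t$ from $q_t$, and put
$$A_t=\sum_{i\le t}\sigma^2(q_i).$$
Note that $A_t\ge t$. Call the signs *fair* if $\Pr(\eta_t=1\mid\mathcal F_{t-1})=\frac12$ for all $t$.

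The unbiased estimate of $\sum\eta_t$ gives an audited sign the weight $1/q_t$. The next lemma shows that nature can make the true sum follow the larger weight $b_t=(1+s_t)/q_t$.

**Lemma 3.** *For every $\epsilon>0$ there is $\delta>0$ with the following property. Let $\Lambda>0$ and $\nu=\min\{t:A_t\ge\Lambda\}$, and suppose that $b_t\le\delta\sqrt\Lambda$ for all $t\le\nu$. Then nature can choose fair signs such that, with probability at least $1-\epsilon$,*
$$\Big|\sum_{i\le t}\eta_i-\sum_{i\le t}b_iX_i\eta_i\Big|\le\epsilon\sqrt\Lambda\quad\text{for all }t\le\nu.$$

**Proof.** Put
$$L=2\pi/\epsilon,\qquad\omega=L/\sqrt\Lambda,\qquad\beta_t=b_t\omega,\qquad\alpha_t=\beta_t-\omega=s_t\beta_t.$$
Choose $a_0\in(0,1)$ so close to 1 that
$$\frac{2L^2+\ln2}{-\ln(1-a_0)}\le\frac\epsilon2.\tag{5}$$
Below, implied constants depend only on $\epsilon$, and $\delta$ is sufficiently small. For $t\le\nu$ we have $\beta_t\le L\delta$ and $\sigma^2(q_t)\le\delta^2\Lambda$. Hence $\omega^2A_\nu\le2L^2$.

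*The strategy.* Nature secretly draws an angle $\phi_0$ with density $(1+a_0\cos\phi)/2\pi$ on $(-\pi,\pi)$. Given the entire past, it chooses $\eta_t$ with mean
$$\tan\alpha_t\,\frac{a_{t-1}\sin\phi_{t-1}}{1+a_{t-1}\cos\phi_{t-1}}.\tag{6}$$
After seeing $X_t$, it sets
$$\phi_t=\phi_{t-1}+\eta_t(\omega-\beta_tX_t),\qquad a_t=a_{t-1}\frac{(\cos\beta_t)^{1-X_t}}{\cos\alpha_t}.$$
The amplitude $a_t$ is $\mathcal F_t$-measurable. Let $\nu'$ be the smaller of $\nu$ and the first $t$ with $|\ln(a_t/a_0)|>\sqrt\delta$. Nature follows this scheme through period $\nu'$ and uses independent fair coins afterward. For $t\le\nu'$ we have $a_{t-1}\le(1+a_0)/2$. Thus (6) is $O(\delta)$ and is a valid mean.

*The signs are fair.* We claim that for $t\le\nu'$, the angle $\phi_t$ modulo $2\pi$ has density $(1+a_t\cos\phi)/2\pi$ given $\mathcal F_t$. Suppose this holds at $t-1$. By (6), the joint conditional density of $(\phi_{t-1},\eta_t)$ at $(\phi,\eta)$ is
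$$\frac1{4\pi}\Big(1+\frac{a_{t-1}}{\cos\alpha_t}\cos(\phi-\eta\alpha_t)\Big).\tag{7}$$
Integrating over $\phi$ gives $1/2$, which is fairness in period $t$. Conditioning on the observer's choices in period $t$ does not change (7).

If $X_t=1$, then $\eta$ is revealed and $\phi_t=\phi-\eta\alpha_t$, so the claim holds at $t$. If $X_t=0$, then $\phi-\eta\alpha_t=\phi_t-\eta\beta_t$. Averaging the cosine over $\eta$ gives $\cos\beta_t\cos\phi_t$, and the claim again holds at $t$.

*The amplitude barely moves.* The increment of $\ln a_t$ has conditional variance $O(q_t\beta_t^4)$ and conditional mean
$$s_t^2\ln\cos\beta_t-\ln\cos(s_t\beta_t).$$
This mean is also $O(q_t\beta_t^4)$. To see this, expand $\ln\cos$ in its power series. The quadratic terms cancel, and $0\le s_t^2-s_t^{2k}\le(k-1)q_t$ for $k\ge2$. Furthermore,
$$\sum_{t\le\nu}q_t\beta_t^4\le(L\delta)^2\omega^2A_\nu=O(\delta^2).$$
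Doob's maximal inequality gives $\Pr(\nu'<\nu)=O(\delta)\le\epsilon/2$.

*The angle stays in $(-\pi,\pi)$.* Let $f(\phi)=-\ln(1+a_0\cos\phi)$. Then
$$f'=\frac{a_0\sin\phi}{1+a_0\cos\phi},\qquad f''-(f')^2=\frac{a_0\cos\phi}{1+a_0\cos\phi}\le\frac12.$$
For $t\le\nu'$, the mean (6) equals $\alpha_t\big(f'(\phi_{t-1})+O(\sqrt\delta)\big)$. Given the entire past, $\Delta=\omega-\beta_tX_t$ is independent of $\eta_t$. By (1),
$$E\Delta=-s_t\omega,\qquad E\Delta^2=2s_t\omega\alpha_t,\qquad|\Delta|\le L\delta.$$
By Taylor's theorem, the conditional mean of $f(\phi_t)-f(\phi_{t-1})$ is therefore
$$s_t\omega\alpha_t\big(f''-(f')^2+O(\sqrt\delta)\big)\le s_t\omega\alpha_t\le\omega^2\sigma^2(q_t).$$

Jensen's inequality gives $Ef(\phi_0)\le0$. Stop at $\nu'$ or at the first exit from $(-\pi,\pi)$, whichever comes first. At that time the nonnegative quantity $f+\ln2$ has mean at most $2L^2+\ln2$. At an exit, the angle is within $L\delta$ of $\pm\pi$. Then $1+a_0\cos\phi\le2(1-a_0)$, so $f+\ln2\ge-\ln(1-a_0)$. By (5), an exit by time $\nu'$ has probability at most $\epsilon/2$.

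Thus, with probability at least $1-\epsilon$, we have $|\phi_t-\phi_0|\le2\pi$ for all $t\le\nu$. Since $\phi_t-\phi_0=\omega\sum_{i\le t}\eta_i(1-b_iX_i)$, the lemma follows. ∎

Nature turns signs into errors by taking $v_t=\eta_td_t$, where the direction $d_t\in\mathcal V$ is $\mathcal F_{t-1}$-measurable. Any rule then acts as an observer. Put $\psi(x)=\max x-x(1)\ge0$. If the signs are fair, both $v_t(I_t)$ and $v_t(1)$ have mean zero given $\mathcal F_{t-1}$. So for every bounded $\mathcal F$-stopping time $\tau$,
$$ER_\tau=E\psi(x_\tau).\tag{8}$$

**Lemma 4.** *Fix $K$, $g$, $j$, a finite $T$, and $\epsilon>0$. There is $\delta>0$ with the following property. Let $\Lambda>0$, and suppose that $b_t\le\delta\sqrt\Lambda$ whenever $A_{t-1}<T\Lambda$. Then nature can choose fair signs, directions, and an $\mathcal F$-stopping time $\tau$ with $A_\tau\le(T+\epsilon)\Lambda$, such that for every event $\Omega$,*
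$$E[\psi(x_\tau)1_\Omega]-gE\sqrt{A_\tau}\ge\sqrt\Lambda\,\Big(w_j(0,0)-\epsilon-\sqrt{K(T+1)\Pr(\Omega^c)}\Big).$$

**Proof.** We use the martingale central limit theorem (Hall and Heyde 1980, Corollary 3.1 and the remarks following it). Consider a sequence of martingales started at zero, whose increments tend uniformly to zero and whose total conditional variances tend to a constant $h$. Then their final values converge in distribution to $\sqrt h\,Z$. If the second moments are bounded, expectations converge uniformly over 1-Lipschitz test functions.

Arguing by subsequences, we obtain the following for each $\epsilon'>0$ and all small $\delta$. If a martingale started at zero has increments bounded by $\delta$, and total conditional variance within $\delta^2$ of a constant $h\in[0,T]$, then its final value $Q$ satisfies
$$|Ef(Q)-Ef(\sqrt h\,Z)|\le\epsilon'\quad\text{for all 1-Lipschitz }f.\tag{9}$$

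Let $M_t=\Lambda^{-1/2}\sum_{i\le t}b_iX_i\eta_id_i$, which is $\mathcal F_t$-measurable. Nature plays $j$ stages, starting with $u=0$. With $i$ stages left and current state $(u,M)$, it picks $(h,v)$ attaining the supremum that defines $w_i(u,M)$ to within $\epsilon'$. It uses direction $v$ until $A_t\ge(u+h)\Lambda$, and then replaces $u$ by $u+h$. A stage may be empty. Let $\tau$ be the end of the last stage. The signs come from Lemma 3, applied with $T\Lambda$ and $\epsilon'$.

At the end of each stage, $u\le A_t/\Lambda\le u+\delta^2$. The variable $b_tX_t\eta_t$ has conditional mean zero and variance $\sigma^2(q_t)$. So (9) applies to each stage, conditionally on the observer's history at its start. Each stage loses at most $2\epsilon'$ in expectation, and hence
$$E\max M_\tau-gE\sqrt{A_\tau/\Lambda}\ge w_j(0,0)-2j\epsilon'-g\delta.$$
Since $M$ is a martingale, $E\psi(M_\tau)=E\max M_\tau$ and
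$$E\psi(M_\tau)^2\le4\sum_kEM_\tau(k)^2\le K(T+1).$$

The direction is constant within each stage. So on the event of Lemma 3, every coordinate of $x_\tau/\sqrt\Lambda-M_\tau$ is at most $j\epsilon'\sqrt T$ in absolute value. The function $\psi$ is nonnegative and 2-Lipschitz, and the Cauchy–Schwarz inequality gives
$$\frac{E[\psi(x_\tau)1_\Omega]}{\sqrt\Lambda}\ge E\psi(M_\tau)-2j\epsilon'\sqrt T-\sqrt{K(T+1)\big(\epsilon'+\Pr(\Omega^c)\big)}.$$
Take $\epsilon'$, and then $\delta$, sufficiently small. ∎

**Proof of Theorem 1.** We start with (b), where we may assume $\kappa\ge0$. Choose $g$ with $\kappa/D<g<g_K$, and finite $j,T$ with $w=w_j(0,0)>0$. Here $A_n$ is deterministic and $A_n\sim D^2n^{2-r}$. So for some constant $C_0$,
$$\kappa n^{1-r/2}\le g\sqrt{A_n}+C_0\quad\text{for all }n.$$
Also $\max_{t\le n}b_t=O(n^{1-r})=o(\sqrt{A_n})$. Lemma 4 therefore applies for all large $\Lambda$, with $\epsilon=w/2$ and $\Omega$ the sure event. By (8),
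$$ER_\tau-\kappa E[\tau^{1-r/2}]\ge\tfrac w2\sqrt\Lambda-C_0.$$
The right side is unbounded, which proves (b).

Suppose a rule for the classical problem has $ER_n\le g\sqrt n+C$ on all fixed sequences. Its marginal selection probabilities are functions of the past errors. Drawing afresh from them in each period gives $ER_\tau\le gE\sqrt\tau+C$ against every strategy of nature, by optional stopping. So by (b) with $q=r=1$, the constant $g_K$ of (2) is at most that of Section 1. In particular, it is finite.

For (a), take $W=W^{g_K,\infty}$, so that $W(0,0)\le0$. Let $\rho_t=t^{1-2r/3}$ and $\Phi_t=P_{\rho_t}(u_t,\cdot)$. If $q=r=1$, treat all periods as full, in which case $\mu$ plays no role. Otherwise treat none as full. The rule of Lemma 2 is then AM.

By (3), $h_t$ bounds both second moments, and Lemma 1 applies with $B=O(t^{1-r})$. The hypotheses of Lemma 2 hold with
$$G_t=g_K\sqrt{u_t}+\rho_t,\qquad e_t=\rho_t-\rho_{t-1}+O(t^{2-2r}/\rho_t^2).$$
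Since $\sqrt{u_n}=Dn^{1-r/2}+O(1)$ and $\sum_{t\le n}e_t=O(n^{1-2r/3})$,
$$R_n\le g_KDn^{1-r/2}+Cn^{1-2r/3}+N_n.$$
Optional stopping gives the first claim of (a), and $E|N_n|\le\sqrt{u_n}$ gives the second. The case $q=r=1$ now shows that the two definitions of $g_K$ agree.

It remains to justify the explicit rule for $K=2$. The argument used only i–iii and $W(0,0)\le0$. With $\zeta=(x_1-x_2)/\sqrt u$, take $W(0,x)=\max x$ and $W(u,x)=\frac12(x_1+x_2)+\sqrt u\,\chi(\zeta)$, where
$$\chi(\zeta)=\begin{cases}\big(\zeta F(\zeta)-e^{\zeta^2/2}\big)/\big(2F(\gamma)\big),&|\zeta|\le\gamma,\\(|\zeta|-\gamma)/2,&|\zeta|>\gamma.\end{cases}$$
The function $\chi$ is convex, with a Lipschitz derivative bounded by $1/2$. This gives i and ii with $g=\gamma/2$. Also $\chi-\zeta\chi'+\chi''\le0$ for $|\zeta|\ne\gamma$, and Itô's formula gives iii. ∎

**Proof of Theorem 2.** We first collect some facts about $\Gamma$. The derivative of $\sigma^2$ with respect to $q$ is $-1/(s(1-s)^2)$. It increases on $(0,3/4]$ and equals $-8$ at $3/4$, where $\sigma^2=3$. Also
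$$\sigma^2(q)-1=\frac{2s}{1-s}\ge8s^2.$$
So $\Gamma$ is convex and decreasing, and $\Gamma\le\sigma^2$. The function $q\Gamma(q)$ extends continuously to $[0,1]$ with values in $[1,4]$. Hence $n\Gamma(m/n)\ge n^2/m$, and
$$\Gamma(q')/\Gamma(q)\to1\quad\text{uniformly as }q'/q\to1.\tag{10}$$

By passing to subsequences, it suffices to treat sequences of triples $(K,n,m)$ in which $K$ is constant or tends to infinity. Fix $\epsilon\in(0,1/2)$.

*Upper bound.* Let $m'=(1-\epsilon)m$ and $q=\min(m'/n,3/4)$. If $m'\le3n/4$, audit every period with probability $q$. Otherwise, audit each of the last $\lceil4(n-m')\rceil$ periods with probability $3/4$, and let the earlier periods be full. The expected number of audits is at most $m'$.

Take $\mu=1/(1+\sqrt{1-q})$, $h_t=\sigma^2(q_t)$ and $u_t=\sum_{i\le t}h_i$. In both cases,
$$\Lambda:=u_n\le n\Gamma(m'/n)+2.$$
Since $m/(2n)\le q\le3/4$, the quantities $|Y_t|$, $|Y'_t|$ and $\sqrt{h_t}$ are at most $B=4n/m$.

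For constant $K$, apply Lemma 1 to $\sqrt\Lambda\,W^{0,1}(u/\Lambda,x/\sqrt\Lambda)$, which satisfies i–iii on $[0,\Lambda]$ with $g=0$. Use $\rho=\epsilon\sqrt\Lambda$ and $\Phi_t=P_\rho(u_t,\cdot)$. Lemma 2 gives
$$ER_n\le(c_K+2\epsilon)\sqrt\Lambda+C_KB/\epsilon^2.$$

For $K\to\infty$, use $\Phi_t(x)=\theta^{-1}\ln\sum_ke^{\theta x(k)}$ instead. Its second derivative along any $v\in\mathcal V$ is at most $\theta/4$. So Lemma 2 applies with $G_t=0$ and $e_t=\theta h_t/8$. The best choice of $\theta$ gives
$$ER_n\le\sqrt{\Lambda(\ln K)/2}.$$

To respect the budget, refuse any audit after the $m$th, and select arbitrarily once an audit has been refused. By Chebyshev's inequality, this changes the play with probability at most $1/(\epsilon^2m)$. Since $|R_n|\le n$, it adds at most $2n/(\epsilon^2m)$ to the expected regret. Both this term and $B$ are $o(n/\sqrt m)$.

Letting $\epsilon\to0$ and using (10) proves the upper bound, with $\sqrt{(\ln K)/2}$ in place of $c_K$ when $K\to\infty$. The statement about fixed sequences in Section 3 follows in the same way from the last claim of Lemma 2, because $\mu\sigma(q)=1/\sqrt q$.

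*Lower bound.* Fix a rule that respects the budget, and let $q_t^0$ be its conditional audit probabilities. The sum $\sum_{t\le n}(q_t^0-X_t)$ is the final value of a martingale, and its second moment is at most $E\sum q_t^0=E\sum X_t\le m$. So the event
$$\Omega=\Big\{\sum_{t\le n}q_t^0\le(1+\epsilon)m\Big\}$$
has $\Pr(\Omega^c)\le1/(\epsilon^2m)$.

Nature plays against an imaginary observer who knows more than the rule. This observer makes the rule's choices, and also audits each otherwise unaudited period with probability $\epsilon m/n$. Nature simulates these extra audits, each after choosing that period's sign. For the analysis, the observer continues past period $n$ and audits every later period. Its audit probabilities for $t\le n$ satisfy
$$\epsilon m/n\le q_t\le q_t^0+\epsilon m/n.$$
Thus $b_t\le2n/(\epsilon m)$ for all $t$. On $\Omega$, Jensen's inequality gives
$$A_n\ge\sum_{t\le n}\Gamma(q_t)\ge n\,\Gamma\big(\min\{1,(1+2\epsilon)m/n\}\big)=:\Lambda^*.$$

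If $K$ is constant, let $k=K$ and $J=1$. If $K\to\infty$, fix $k\ge2$ and let $J=\lfloor\ln K/\ln k\rfloor$. Label the forecasters by words in $\{1,\dots,k\}^J$, using every word at least once and giving forecaster 1 the word $(1,\dots,1)$.

Nature plays $J$ consecutive blocks. In each it uses Lemma 4 with fresh randomness, in dimension $k$, with $g=0$, $T=1$, a fixed $j$, and
$$\Lambda=\frac{\Lambda^*}{(1+\epsilon)J}.$$
In block $i$, each forecaster receives the coordinate named by the $i$th letter of its word. After the last block, nature uses direction zero. Lemma 4 eventually applies, because
$$b_t/\sqrt\Lambda=O\big(\epsilon^{-1}\sqrt{J/m}\big)\to0.$$

Each block increases $A_t$ by at most $(1+\epsilon)\Lambda$, so on $\Omega$ all blocks end by period $n$. By the labeling, $\psi(x_n)$ is then the sum of the values of $\psi$ for the separate blocks. Off $\Omega$ it is nonnegative. Apply Lemma 4 conditionally on the start of each block, and then use Jensen's inequality for the square root. With (8), this gives
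$$ER_n\ge\sqrt{\frac{J\Lambda^*}{1+\epsilon}}\,\Big(w_j(0,0)-\epsilon-\sqrt{\frac{2k}{\epsilon^2m}}\Big).$$
The bound is uniform over rules. Pass to the limit along the sequence, and then let $\epsilon\to0$ and $j\to\infty$. By (10),
$$\liminf\frac{V_K(n,m)}{\sqrt{Jn\,\Gamma(m/n)}}\ge c_k.$$

For constant $K$ this matches the upper bound. When $m=n$, the argument with marginal probabilities in the proof of Theorem 1 shows that $V_K(n,n)$ is the classical minimax regret. So the two definitions of $c_K$ agree.

For $K\to\infty$, we have $J\sim\ln K/\ln k$. Let $k\to\infty$ and use $c_k\sim\sqrt{(\ln k)/2}$. The two bounds again match. ∎

## ACKNOWLEDGMENT

Several ingredients come from earlier work. Weighting sampled errors by inverse probabilities appears in Foster and Vohra (1993). Splitting regret into estimated regret and estimation error follows Cesa-Bianchi, Lugosi and Stoltz (2005). The use of continuous-time potentials follows Drenska and Kohn (2020) and Harvey et al. (2020). Lemma 1 is Lindeberg's replacement argument, and the labeling of forecasters by words is a standard device. Lemma 3 was suggested by the insider of Kyle (1985), whose trades have a drift that the market cannot see, and by the noncanonical representations of Brownian motion in Lévy (1956).
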